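# Sharp limits of signal recovery in monotone generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juditsky and Nemirovski showed that in a Generalized Linear Model with monotone link, Stochastic Approximation recovers an $n$-dimensional signal from $K$ observations with mean squared error at most $4M^2/(\varkappa^2(K+1))$. Here $\varkappa$ is the modulus of strong monotonicity of the population vector field, and $M^2$ bounds the second moment of the product of regressor and label. We prove that under their assumptions, with vector labels allowed and the distribution of regressors unknown, this bound is asymptotically minimax, factor 4 included, as $\min[n,K]\to\infty$. This remains so for noiseless labels. With $U$ additional unlabeled regressors, the minimax risk is asymptotically $M^2/\varkappa^2$ times $4/(K+U)$ when $U\le K$, and times $1/K+1/U$ when $U\ge K$, again at every noise level. In contrast, when $M$ bounds a moment of fixed order $p>2$ and $n\ln K=o(K)$, the minimax risk is $(\sigma^2+o(M^2))/(\varkappa^2K)$, where $\sigma$ is the noise level. The upper bounds require of the link only continuity and monotonicity.

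## 1 Introduction

Risk bounds obtained through Stochastic Optimization usually involve very few characteristics of the statistical model, and one would like to know how much is lost by this economy. Consider a *Generalized Linear Model* (GLM). We observe $K$ independent copies of a pair $(\eta,y)$, with regressor $\eta\in\mathbf R^{n\times m}$ drawn from a distribution $Q$ and label $y\in\mathbf R^m$ satisfying $\mathbf E\{y|\eta\}=f(\eta^Tx)$. The link $f$ is known, and the signal $x$, which lies in a known convex compact set $\mathcal X$, is to be recovered.

Juditsky and Nemirovski [8] treat $x$ as the root of the field $F(\cdot)-F(x)$, where $F(z)=\mathbf E\{\eta f(\eta^Tz)\}$. When $f$ is monotone, $F$ is strongly monotone with modulus $\varkappa$, and $\mathbf E\|\eta y\|^2\le M^2$ for all signals, their Stochastic Approximation (SA) estimate satisfies
$$
\mathbf E\|\widehat x-x\|^2\le \frac{4M^2}{\varkappa^2(K+1)}.\tag{1}
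$$
That the order $1/K$ is optimal is classical (cf. [1, 10]). In two other respects (1) looks wasteful. First, the factor 4 comes from applying the triangle inequality to the residual $\eta f(\eta^Tz)-\eta y$. This is tight only if the two terms are opposite, although $z$ approaches $x$. Second, (1) involves the magnitude of the labels rather than the noise level $\sigma^2=\mathbf E\|\eta[y-f(\eta^Tx)]\|^2$. For *deterministic* regressors, [8, Proposition 4.1] gives the better bound
$$
\sigma^2/(\varkappa^2K).\tag{2}
$$

Bounds governed by the noise level are known for random regressors under further assumptions. For smooth problems they hold asymptotically [11], and for finite samples when the objective is smooth and the gradient noise is mean-square Lipschitz [7]. The bounds of [9, 17] for GLMs rely on strong monotonicity, or a strong Minty condition, for the *empirical* field. In [17] one also finds asymptotic normality for a fixed model with scalar Lipschitz link.

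Our goal is to find out how far (1) can be improved without such assumptions. We allow for $U\ge0$ additional unlabeled regressors and show (Theorem 3.1) that, as $\min[n,K]\to\infty$, the minimax risk under the assumptions of [8] is
$$
(1+o(1))\frac{M^2}{\varkappa^2}\varrho(K,U),\qquad
\varrho(K,U)=\begin{cases}4/(K+U),&U\le K,\\ 1/K+1/U,&U\ge K,\end{cases}\tag{3}
$$
uniformly in $U$ and in $\sigma\in[0,M]$. Thus no estimate, whatever its computational cost, improves the constant in (1), even when there is no noise. The factor 4 is exactly the price of not knowing $Q$. In the worst case, each of the first $K$ unlabeled regressors is worth as much as a labeled observation.

We then show (Theorem 4.1) that any moment of order $p>2$ changes the answer when $K\gg n\ln K$. In this case (2) is attained up to a factor $1+\epsilon$ and a remainder of order $M^2\varkappa^{-2}K^{-1}(n\ln K/K)^{1-2/p}$. Apart from the logarithm, this remainder cannot be reduced.

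The examples behind (3) have vector labels and depend on $K$ and $U$. We do not determine the best constant for scalar labels.

Several of our tools are borrowed. The lower bound uses dithered lattice quantization [15] and Rogers' lattices [13]. Reweighting labeled and unlabeled terms is common in semi-supervised inference [2, 16]. The proof of Theorem 4.1 combines stability of regularized solutions [3, 14] with multistage regularization (cf. [5]). It also separates the noise at the solution from a nonnegative remainder handled by a net, as is done for convex objectives in [4].

## 2 Problem statement

The *setup* consists of the link $f:\mathbf R^m\to\mathbf R^m$ and the set $\mathcal X\subset\mathbf R^n$, and is known to the statistician. A *model* is a family $\{P_x,x\in\mathcal X\}$ of distributions of $(\eta,y)$, with a common marginal $Q$ of $\eta$, such that $\mathbf E_{P_x}\{y|\eta\}=f(\eta^Tx)$. The model and the signal are unknown. We observe $K$ pairs drawn from $P_x$ and $U$ regressors drawn from $Q$, all independent. We put
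$$
a_\eta(z)=\eta f(\eta^Tz),\qquad F(z)=\mathbf E_{\eta\sim Q}\{a_\eta(z)\}.
$$
Below, $\|\cdot\|$ is the Euclidean norm, $B_s$ is the ball of radius $s$ centered at the origin, and $\|\zeta\|_{L_p}=(\mathbf E\|\zeta\|^p)^{1/p}$. Constants in $O(\cdot)$ are absolute.

### 2.1 Preliminaries: monotone fields and rounding

A field $H$ is *monotone with modulus* $\varkappa\ge0$ on a convex set if $[H(z)-H(z')]^T[z-z']\ge\varkappa\|z-z'\|^2$ there. If $H$ is continuous with positive modulus on a convex compact set $\mathcal X$, there is exactly one $\bar z\in\mathcal X$ with $H(\bar z)^T(z-\bar z)\ge0$ for all $z\in\mathcal X$. We call it the solution to $\mathrm{VI}(H,\mathcal X)$. We need three further facts.

**I.** [rounding within a radius] Let $\mathcal S$ be a nonempty closed discrete set and $r>0$. Let $\phi(w)$ be a point of $\mathcal S$ nearest to $w$ when $\mathrm{dist}(w,\mathcal S)<r$, and let $\phi(w)=w$ otherwise. Then $\phi$ is a subgradient field of the convex function
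$$
\max\Big[\tfrac12\|w\|^2,\ \tfrac12r^2+\max_{l\in\mathcal S}\big(l^Tw-\tfrac12\|l\|^2\big)\Big].
$$
Let $\widetilde\phi(w)=\mathbf E_e\{\phi(w+e)\}$, where $e$ has a smooth even density supported in $B_\zeta$. This *$\zeta$-smoothing* of $\phi$ is the gradient of a smooth convex function, and hence is monotone. The same holds for the plain nearest-point map.

**II.** [dithering, see [15]] Let $\mathcal L\subset\mathbf R^d$ be a full-rank lattice with nearest-point map $\mathrm{Rd}$ and Voronoi cell $\mathcal V=-\mathcal V$. If $D$ is uniform on $\mathcal V$, then for every $s$ the rounding error $W=\mathrm{Rd}(s+D)-(s+D)$ is uniform on $\mathcal V$. The vector $Y=\mathrm{Rd}(s+D)-D=s+W$ almost surely determines both $\mathrm{Rd}(s+D)=\mathrm{Rd}(Y)$ and $D=\mathrm{Rd}(Y)-Y$.

**III.** [Rogers [13]] There are lattices $\mathcal L=\mathcal L_d$ with $\mathcal V\subset B_1$ and $\mathrm{vol}(\mathcal V)\ge e^{-o(d)}\mathrm{vol}(B_1)$ as $d\to\infty$.

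We fix these lattices. By Stirling's formula, there are $\delta_d\to+0$ such that both $\mathcal V$ and $B_1$ have volume at least $e^{-d\delta_d}(2\pi e/d)^{d/2}$. Call a random vector $W$ *round of radius $s$* if it is uniform on $s\mathcal V$ or on $B_s$. Comparing volumes shows that $\|W\|/s\to1$ in probability as $d\to\infty$. Round noise hides a signal nearly as well as Gaussian noise does:

**Lemma 2.1** *Let $\theta,W_1,\dots,W_J$ be independent round vectors of radii $s_0,s_1,\dots,s_J$, and let $Y_i=\gamma_i\theta+W_i$ with given reals $\gamma_i$. Every estimate $\widehat\theta(Y_1,\dots,Y_J)$ satisfies*
$$
\mathbf E\|\widehat\theta-\theta\|^2\ge e^{-2(J+1)\delta_d}/\mathcal I,\qquad \mathcal I=s_0^{-2}+\textstyle\sum_{i=1}^J\gamma_i^2s_i^{-2}.
$$

**Proof.** For the $d\times J$ matrix $Y=[Y_1,\dots,Y_J]$ we have
$$
\mathbf E\{Y^TY\}\preceq\Sigma:=s_0^2\gamma\gamma^T+\mathrm{Diag}(s_1^2,\dots,s_J^2),\qquad \det\Sigma=\mathcal I\prod_{i=0}^Js_i^2.
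$$
Comparison with a matrix having independent $\mathcal N(0,\Sigma/d)$ rows bounds the differential entropy: $\mathsf h(Y)\le\frac d2\ln\det(2\pi e\Sigma/d)$. Therefore
$$
\mathsf h(\theta|Y)=\mathsf h(\theta)+\sum_i\mathsf h(W_i)-\mathsf h(Y)\ge\frac d2\ln\frac{2\pi e}{d\,\mathcal I}-(J+1)d\delta_d .
$$
On the other hand, $\mathsf h(\theta|Y)\le\mathsf h(\theta-\widehat\theta)\le\frac d2\ln(2\pi e\,\mathbf E\|\widehat\theta-\theta\|^2/d)$. ∎

### 2.2 Assumptions

Fix $\varkappa>0$, $M>0$, $\sigma\in[0,M]$ and $p\in[2,\infty]$.

- **A.1.** The link $f$ is continuous and monotone, and $F$ is well defined.
- **A.2.** The set $\mathcal X$ is nonempty, convex and compact, and $F$ is monotone with modulus $\varkappa$ on it.
- **A.3.** $\|\eta y\|_{L_p}\le M$ under every $P_x$, $x\in\mathcal X$.
- **A.4.** $\|\eta[y-f(\eta^Tx)]\|_{L_2}\le\sigma$ under every $P_x$, $x\in\mathcal X$.

With $p=2$, **A.1–3** are the assumptions of [8]. When $\sigma=M$, **A.4** follows from **A.3**. By the conditional Jensen inequality and **A.2**,
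$$
\|a_\eta(z)\|_{L_p}\le M\quad\forall z\in\mathcal X,\qquad \mathrm{diam}\,\mathcal X\le2M/\varkappa.\tag{4}
$$
The quantity of interest is
$$
\mathrm{Risk}_p=\sup_{m,f,\mathcal X}\ \inf_{\widehat x}\ \sup_{\{P_x\},\,x\in\mathcal X}\mathbf E\|\widehat x-x\|^2 ,
$$
where $n,K,U$ are fixed and the suprema are restricted by **A.1–4**.

Replacing $f,y,\mathcal X$ with $bf(\cdot/b'),by,b'\mathcal X$, where $b,b'>0$, multiplies $M$ and $\sigma$ by $b$, $\varkappa$ by $b/b'$, and risks by $b'^2$. So in the proofs we may give $M$ and $\varkappa$ any convenient values.

## 3 Construction and main result

The construction rests on the following observation. In high dimension, a point at distance almost $r$ from $\mathcal S$, in a random direction, leaves the $r$-neighborhood of $\mathcal S$ after any fixed small shift orthogonal to the span of $\mathcal S$. The map $\phi$ can therefore round at the true signal and act as the identity at any other given point, unless that point is extremely close. The rounding limits the information in the labels, while the identity provides strong monotonicity.

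Fix $\epsilon\in(0,1/10]$, $K\ge\epsilon^{-3}$ and $U\le K/\epsilon$. Let $d=n-1$, $\varrho=\varrho(K,U)$, and
$$
\lambda=\min[1,K/U],\quad r_1^2=K\varrho,\quad r_2^2=(K+U)\varrho,\quad \beta_1=\frac{\sqrt{1-\lambda^2}}{r_1},\quad\beta_2=\frac{1+\lambda}{r_2},
$$
with $\lambda=1$ for $U=0$. In both cases of (3) we have $\varrho=\frac{1-\lambda^2}K+\frac{(1+\lambda)^2}{K+U}$. Consequently
$$
\beta_1^2+\beta_2^2=1,\qquad 1\le r_1^2\le4,\qquad 1\le r_2^2\le8/\epsilon,\qquad\beta_2^2\ge\epsilon/8.\tag{5}
$$
In particular, $\Gamma=[\beta_1I_d;\beta_2I_d]$ satisfies $\Gamma^T\Gamma=I_d$. We also set $\alpha=\epsilon^{-3}/K$ and $q=\epsilon^6$.

Let $\phi$ be the map from **I** for $\mathcal S=r_1\mathcal L\times\{0\}\subset\mathbf R^{2d}$ and $r^2=r_1^2+r_2^2$. Let $\widetilde\phi$ be its $\zeta$-smoothing, $\zeta\le\epsilon$. Our setup is
$$
\mathcal X=\{[u;L]:u\in B_\epsilon\subset\mathbf R^d\},\qquad f([w;s;t])=\big[\widetilde\phi(w);\ \mathrm{Proj}_{B_1}(s/q);\ 1\big],
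$$
where $w\in\mathbf R^{2d}$, $s\in\mathbf R^d$, $t\in\mathbf R$. The link is the gradient of a continuously differentiable convex function. The known coordinate $L>0$ is an intercept: every affine map of $u$ equals $\eta^T[u;L]$ for exactly one matrix $\eta$.

For $\theta\in B_\epsilon$, let $Q_\theta$ be the following distribution of regressors.

- With probability $1-\alpha$, $\eta=0$.
- With probability $\alpha q$, $\eta$ is *exceptional*: $\eta^T[u;L]=[0;u-\theta;0]$.
- With probability $\alpha(1-q)$, $\eta$ is *regular*. We draw independently $D$ uniform on $r_1\mathcal V$ and $\xi$ uniform on $B_{r_2}$, put $c=\beta_2\theta+\xi$, and set
$$
\eta^T[u;L]=\big[w(u);\,0;\,(\lambda c/r_2-\beta_1D)^Tu\big],\qquad w(u)=[\beta_1u+D;\ \beta_2u-c].
$$

Labels are noiseless: $y=f(\eta^Tx)$. Each $\theta$ defines one model, within which the distribution of regressors does not depend on the signal.

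**Proposition 3.1** *There is $d_\epsilon$, depending only on $\epsilon$, with the following property. If $d\ge d_\epsilon$, $\zeta$ is small enough and $L$ is large enough, then for every $\theta\in B_\epsilon$ the above model satisfies **A.1–4** with $p=2$, $\sigma=0$ and*
$$
\varkappa=(1-2\epsilon)\alpha,\qquad M=(1+5\epsilon)\sqrt\alpha .\tag{6}
$$

**Proof.** Regressors are bounded and labels are noiseless, so **A.1** and **A.4** hold. Let $A(u)$ consist of the first $d$ coordinates of $a_\eta([u;L])$. For exceptional $\eta$ we have $A(u)=\mathrm{Proj}_{B_1}((u-\theta)/q)$, and for regular $\eta$
$$
A(u)=\Gamma^T\widetilde\phi(w(u))-\beta_1D+\lambda c/r_2.\tag{7}
$$
The last coordinate of $a_\eta([u;L])$ plays no role in **A.2**, and it tends to 0 as $L\to\infty$, uniformly in $u,\theta,D,\xi$.

*Verification of **A.2**.* We have
$$
\mathbf E\{A(u)\}=\alpha(1-q)\bar A(u)+\alpha\,\mathrm{Proj}_{B_q}(u-\theta),
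$$
where $\bar A$ is the expectation of (7). Both terms are monotone, and the second has modulus $\alpha$ on $\theta+B_q$. Now let $v=u-\theta$ satisfy $q\le\|v\|\le2\epsilon$. By **II**,
$$
\mathrm{dist}^2(w(u),\mathcal S)=\big[\|W\|^2+\|\xi\|^2-2\beta_2\xi^Tv\big]+\beta_2^2\|v\|^2,
$$
with $W$ round of radius $r_1$. As $d\to\infty$, the bracket minus $r^2$ tends to 0 in probability. By (5) and $\mathbf E(\xi^Tv)^2\le r_2^2\|v\|^2/d$, this convergence is uniform in $v,K,U$. The last term is at least $\epsilon^{13}/8$.

Hence, for $d\ge d_\epsilon$ and small $\zeta$, we have $\mathrm{dist}(w(u),\mathcal S)>r+\zeta$ with probability at least $1-\epsilon$. On this event the Jacobian of $\widetilde\phi$ at $w(u)$ is the identity, and it is always positive semidefinite. Thus $\bar A'(u)\succeq(1-\epsilon)I_d$. Splitting any segment in $B_\epsilon$ into its parts inside and outside $\theta+B_q$, we obtain the modulus $\alpha(1-q)(1-\epsilon)\ge\varkappa$.

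*Verification of **A.3**.* The vector (7) is an average, over $e\in B_\zeta$, of the vectors obtained by replacing $\widetilde\phi(w(u))$ with $\phi(w(u)+e)$. Fix $e$ and recall that $\beta_2r_2=1+\lambda$. Up to a term of norm at most $3\epsilon$, the resulting vector is
$$
-\xi/r_2\quad\text{if $\phi$ acts as the identity},\qquad \beta_1W+\lambda\xi/r_2\quad\text{if $\phi$ rounds}.\tag{8}
$$
Here $W$ is the rounding error of the first block of $w(u)+e$. It is independent of $\xi$, and $\|\beta_1W\|^2\le1-\lambda^2$. So both vectors in (8) have squared norm at most $1+|W^T\xi|/(r_1r_2)$, whose expectation is at most $1+d^{-1/2}$.

By Minkowski's inequality, the $L_2$ norm of (7) is at most $1+4\epsilon$ for large $d$. For exceptional regressors $\|A(u)\|\le1$. Taking $L$ large, we get (6). ∎

When $U\le K$ we have $\lambda=1$ and $\beta_1=0$, and the two vectors in (8) are opposite. This is how the triangle inequality behind (1) becomes tight.

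### 3.1 Main result

**Theorem 3.1** *For every $\epsilon>0$ there is $n_\epsilon$ such that for all $n,K\ge n_\epsilon$, $U\ge0$, $\varkappa,M>0$ and $\sigma\in[0,M]$,*
$$
(1-\epsilon)\frac{M^2}{\varkappa^2}\varrho(K,U)\le\mathrm{Risk}_2\le(1+\epsilon)\frac{M^2}{\varkappa^2}\varrho(K,U).
$$
*The upper bound needs no restriction on $n$. The lower bound holds already for noiseless labels and links that are gradients of convex functions.*

It suffices to prove both bounds for $\epsilon\le1/10$, with $O(\epsilon)$ in place of $\epsilon$.

#### 3.1.1 Stochastic Approximation estimate

We use the convergence argument of [8, Proposition 3.2]. Let $G_1,G_2,\dots$ be i.i.d. random fields with $\mathbf E\{G_k(z)\}=F(z)-F(x)$ and $\mathbf E\|G_k(z)\|^2\le V$ on $\mathcal X$. Starting from $z_0\in\mathcal X$, set
$$
z_k=\mathrm{Proj}_{\mathcal X}\Big[z_{k-1}-\frac{G_k(z_{k-1})}{\varkappa(k+1)}\Big].
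$$
The errors $e_k=\mathbf E\|z_k-x\|^2$ satisfy
$$
e_0\le \frac V{\varkappa^2},\qquad e_k\le\Big(1-\frac2{k+1}\Big)e_{k-1}+\frac{V}{\varkappa^2(k+1)^2},
$$
whence $e_k\le V/(\varkappa^2(k+1))$ by induction.

If $U<\epsilon K$, the required bound follows from (1). Otherwise put $\mu=K/(K+U)$ and $\omega=\max[0,2\mu-1]$. At each step we toss a coin, take a fresh observation of the indicated kind, and use
$$
G_k(z)=\begin{cases}\mu^{-1}[\omega\,a_\eta(z)-\eta y]&\text{(labeled pair, probability $\mu$)},\\ (1-\mu)^{-1}(1-\omega)\,a_\eta(z)&\text{(unlabeled regressor, probability $1-\mu$)}.\end{cases}
$$
This field has the required mean. By (4) we can take
$$
V=M^2\Big[\frac{(1+\omega)^2}{\mu}+\frac{(1-\omega)^2}{1-\mu}\Big]=M^2(K+U)\varrho(K,U).
$$
We make $\lfloor(1-\epsilon)(K+U)\rfloor$ steps, stopping earlier if a required observation is unavailable. By Chernoff's bound this happens with probability at most $e^{-\epsilon^2K/2}+e^{-\epsilon^2U/2}$. Comparing with a run that has an unlimited supply of observations, and using the diameter bound in (4), we get
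$$
\mathbf E\|\widehat x-x\|^2\le\frac{M^2}{\varkappa^2}\Big[\frac{\varrho(K,U)}{1-\epsilon}+8e^{-\epsilon^3K/2}\Big].
$$
Since $\varrho(K,U)\ge1/K$, the upper bound follows. ∎

#### 3.1.2 Lower bound

**Case $U\le K/\epsilon$.** Take the setup of Proposition 3.1. Draw $\theta$ uniformly from $B_\epsilon$, and generate the data from the model $Q_\theta$ with signal $x=[\theta;L]$. The worst-case risk of an estimate is at least its average risk in this experiment. We may assume that the estimate takes values in $\mathcal X$, so that its loss is at most $4\epsilon^2$.

We first remove two unlikely events. The expected number of nonzero regressors is $\alpha(K+U)\le2\epsilon^{-4}$, so an exceptional one appears with probability at most $2\epsilon^2$.

Next, for a regular regressor $w(\theta)=[\beta_1\theta+D;-\xi]$. Let $\mathrm{Rd}$ now denote rounding to $r_1\mathcal L$, and let $W$ be the rounding error of the first block. Almost surely $\|W\|^2+\|\xi\|^2<r^2$ and $W$ is interior to $r_1\mathcal V$, so $\phi$ is constant near $w(\theta)$. The law of $(W,\xi)$ does not depend on $\theta$. Hence, for small $\zeta$, with probability at least $1-\epsilon^2$ all labels of regular regressors equal $[\mathrm{Rd}(\beta_1\theta+D);0;0;1]$.

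By **II**, a regular regressor together with such a label is a known function of
$$
c=\beta_2\theta+\xi\qquad\text{and}\qquad Y=\beta_1\theta+W.
$$
An unlabeled regular regressor is a function of $c$ and of $D$, and $D$ is independent of $\theta$ and of all other data.

Consider the *ideal experiment* in which each of the $K+U$ observations is independently active with probability $\alpha$. Every active observation reports its $c$, and every active labeled observation also reports its $Y$. From these data, without knowing $\theta$, we can simulate data which under a suitable coupling coincide with the actual ones with probability at least $1-3\epsilon^2$. So the actual Bayes risk is at least the ideal one minus $12\epsilon^4$.

Suppose there are $j$ active observations, $k$ of them labeled. Lemma 2.1 bounds the conditional ideal risk from below by
$$
\frac{\exp\{-2(1+k+j)\delta_d\}}{\epsilon^{-2}+k\beta_1^2/r_1^2+j\beta_2^2/r_2^2}.
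$$
This function of $(k,j)$ is log-convex, hence convex. Moreover, $\mathbf E\{1+k+j\}\le3\epsilon^{-4}$, and
$$
\mathbf E\Big\{\frac{k\beta_1^2}{r_1^2}+\frac{j\beta_2^2}{r_2^2}\Big\}=\frac{\alpha(\beta_1^2+\beta_2^2)}\varrho=\frac\alpha\varrho\in\big[\epsilon^{-3}/4,\ \epsilon^{-3}\big].
$$
By Jensen's inequality, as soon as $\delta_d\le\epsilon^5$ the actual Bayes risk is at least
$$
\frac{\exp\{-6\epsilon^{-4}\delta_d\}}{\epsilon^{-2}+\alpha/\varrho}-12\epsilon^4\ge(1-O(\epsilon))\frac\varrho\alpha .
$$
By (6), this is $(1-O(\epsilon))M^2\varrho/\varkappa^2$.

**Case $U>K/\epsilon$.** Now $\varrho\le(1+\epsilon)/K$, and a single distribution $Q$ will do. Keep $\mathcal X$ and $\alpha$. Take $f([w;t])=[\widetilde{\mathrm{Rd}}(w);1]$, where $\widetilde{\mathrm{Rd}}$ is the $\zeta$-smoothing of rounding to $\mathcal L$. With probability $\alpha$ let $\eta^T[u;L]=[u+D;-D^Tu]$, with $D$ uniform on $\mathcal V$, and otherwise let $\eta=0$. Labels are noiseless.

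For nonzero $\eta$ we have $A(u)=\widetilde{\mathrm{Rd}}(u+D)-D=u+\widetilde W$, where $\widetilde W$ is an average of rounding errors. By **II**, $\mathbf E\widetilde W=0$ and $\|\widetilde W\|\le1$. Thus for large $L$ the assumptions hold with $\varkappa=\alpha$ and $M=(1+2\epsilon)\sqrt\alpha$.

Unlabeled regressors now carry no information, and in the ideal experiment each active labeled observation reports $\theta+W$. The preceding argument gives the lower bound
$$
\frac{1-O(\epsilon)}{\alpha K}\ge(1-O(\epsilon))\frac{M^2}{\varkappa^2}\varrho .\qquad∎
$$

The last example applies also when $Q$ is known, in which case one can generate as many unlabeled regressors as one likes. So for known $Q$ the minimax risk is $(1+o(1))M^2/(\varkappa^2K)$, one quarter of (1).

## 4 “Higher-moment” case

When $K\gg n$, the examples of Section 3 concentrate the second moment on a small fraction $\alpha$ of the observations. A bound on any higher moment prevents this, and it turns out to be enough to recover (2).

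**Theorem 4.1** *For every $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, such that for all $n,K\ge1$, $U\ge0$, $p\in[2,\infty]$, $\varkappa,M>0$ and $\sigma\in[0,M]$,*
$$
\varkappa^2K\,\mathrm{Risk}_p\le(1+\epsilon)\sigma^2+C_\epsilon M^2\min\Big[1,\frac{n\ln(eK)}K\Big]^{1-2/p},\tag{9}
$$
$$
\varkappa^2K\,\mathrm{Risk}_p\ge\max\Big\{\frac{\sigma^2}{(1+K^{-1/2})^2},\ \frac{M^2}8\min\Big[1,\frac nK\Big]^{1-2/p}\Big\}.\tag{10}
$$
*The estimate behind (9) uses neither $\sigma$, nor $p$, nor the unlabeled regressors.*

The estimate is a multistage regularized Sample Average Approximation. It requires a way to truncate a field without losing monotonicity.

**Lemma 4.1** *For every continuous monotone field $a$ on $\mathbf R^n$ and every $S>0$ there is a continuous monotone field $\bar a$ with $\|\bar a\|\le S$, such that $\bar a(z)=a(z)$ whenever $z\in\mathcal X$ and $\|a(z)\|\le S$.*

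**Proof.** We use standard facts on maximal monotone maps [12, Chapter 12]. The field $a^+(z)=a(z)+z-\mathrm{Proj}_{\mathcal X}(z)$ is continuous, monotone and coercive. So its inverse is maximal monotone with full domain. Adding the normal cone map of $B_S$ to this inverse gives a maximal monotone map with bounded domain, which is therefore onto. Let $\bar a$ be the inverse of the sum. Thus $w\in\bar a(z)$ if and only if $w\in B_S$ and $w=a^+(z-\nu)$ for some outer normal $\nu$ to $B_S$ at $w$.

For two such pairs $(w,\nu)$ and $(w',\nu')$, monotonicity of $a^+$ gives $\nu^T(w-w')+\nu'^T(w'-w)\le0$. Both terms are nonnegative, so both vanish. If $w\ne w'$, strict convexity of the ball forces $\nu=\nu'=0$, and then $w=a^+(z)=w'$, a contradiction. So $\bar a$ is single-valued, everywhere defined and maximal monotone, hence continuous. Taking $\nu=0$ gives the last claim. ∎

For $a=a_\eta$ the map $(\eta,z)\mapsto\bar a_\eta(z)$ is Borel, since its graph is a countable union of compact sets.

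Let $1/\epsilon\ge10$ be an integer. A *stage* takes a point $z_0\in\mathcal X$ and $N$ labeled observations. It truncates the fields $a_{\eta_k}$ at level $S=MN$ and returns the solution $\widehat z$ to $\mathrm{VI}(H,\mathcal X)$, where
$$
H(z)=\frac1N\sum_{k=1}^N[\bar a_{\eta_k}(z)-\eta_ky_k]+\epsilon^3\varkappa(z-z_0).
$$
Put $\Theta_N=[n\ln(eN)/N]^{1-2/p}$, and note that $\Theta_N\ge N^{-(1-2/p)}\ge1/N$. The following statement is proved in the Appendix.

**Proposition 4.1** *Under **A.1–4**, for every $x,z_0\in\mathcal X$,*
$$
\mathbf E\|\widehat z-x\|^2\le\frac{(1+O(\epsilon))\sigma^2+C_\epsilon M^2\Theta_N}{\varkappa^2N}+O(\epsilon^3)\|z_0-x\|^2 .\tag{11}
$$

**Proof of Theorem 4.1.** If $n\ln(eK)>K$, then (9) follows from (1). Otherwise let $M=\varkappa=1$. Take $1/\epsilon$ to be an integer so large that the factor $O(\epsilon^3)$ in (11) is at most $\epsilon^2/2$.

Put $K_j=\lfloor\epsilon^jK\rfloor$, and let $J$ be the first index with $K_J=0$. Starting anywhere in $\mathcal X$, run stages $j=J-1,\dots,0$. Stage $j$ starts from the preceding output and uses $N_j=K_j-K_{j+1}$ fresh observations. We have $N_0\ge(1-\epsilon)K$ and $N_j\ge\epsilon^jK/4$, so $\Theta_{N_j}/N_j\le16\epsilon^{-2j}\Theta_K/K$. Also $\epsilon^{2J}<K^{-2}\le\Theta_K/K$. By (4) and (11), the final risk is at most
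$$
\sum_{j=0}^{J-1}\Big(\frac{\epsilon^2}2\Big)^j\frac{(1+O(\epsilon))\sigma^2+C_\epsilon\Theta_{N_j}}{N_j}+4\epsilon^{2J}\le\frac{(1+O(\epsilon))\sigma^2+C'_\epsilon\Theta_K}K .
$$
This gives (9) after rescaling $\epsilon$.

For (10) we use $m=1$, $f(s)=s$ and a fixed $Q$, so that unlabeled regressors are useless. Let $\mathbf e_i$ be the standard basis vectors. First take $\eta=\mathbf e_1$, $\mathcal X=[-\sigma,\sigma]\mathbf e_1$ and $y=\pm\sigma$. Then $\varkappa=1$, and we are estimating a Bernoulli parameter rescaled by $2\sigma$. The minimax risk of this problem is $\sigma^2/(\sqrt K+1)^2$ [6].

Next let $d=\min[n,K]$ and $\mathcal X=[-1,1]^d\times\{0\}$, with noiseless labels. Let $\eta$ equal each of $\mathbf e_1,\dots,\mathbf e_d$ with probability $1/(2K)$, and $0$ otherwise. Then $\varkappa=1/(2K)$ and $M=(d/(2K))^{1/p}$. Each coordinate stays unobserved with probability at least $1/2$. For a signal with independent random signs, the risk is thus at least
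$$
\frac d2\ge\frac{M^2}{8\varkappa^2K}\Big(\frac dK\Big)^{1-2/p}.\qquad∎
$$

**Example.** Suppose that **A.1–2** and **A.4** hold, labels are scalar with $|y|\le1$, and $\|\eta\|\le\sqrt n$. Then we may take $p=\infty$ and $M^2=n$. The bound (1) is $4n/(\varkappa^2(K+1))$, whereas (9) gives
$$
(1+\epsilon)\frac{\sigma^2}{\varkappa^2K}+C_\epsilon\frac{n^2\ln(eK)}{\varkappa^2K^2},
$$
however steep the link is.

## A Proof of Proposition 4.1

We compare a nonnegative loss on a fresh observation with the loss on the sample. Large values of the loss are controlled by stability, and small values by a net.

Let $M=\varkappa=1$, and let $C$ denote constants depending only on $\epsilon$. We may assume $N\ge\epsilon^{-2}$, since otherwise (11) follows from (4). Put
$$
t=1-\epsilon,\quad\Lambda=\epsilon^3N,\quad v=z_0-x,\quad\mathcal H=\mathcal X-x\subset B_2,\quad\omega=\sqrt{\Theta_N/N}\ge1/N.
$$
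For $h\in\mathcal H$ define
$$
g_k(h)=\bar a_{\eta_k}(x+h)-\bar a_{\eta_k}(x),\qquad\Delta_k=\eta_ky_k-\bar a_{\eta_k}(x),
$$
$$
\ell_k(h)=g_k(h)^Th,\qquad Y_k(h)=g_k(th)^Th.
$$
Both $\ell_k$ and $Y_k$ are nonnegative by monotonicity.

**1°. Effect of truncation.** For $z\in\mathcal X$ we have $\|\bar a_\eta(z)\|\le\|a_\eta(z)\|$ and
$$
\|\bar a_\eta(z)-a_\eta(z)\|\le2\|a_\eta(z)\|\,1\{\|a_\eta(z)\|>N\}.
$$
By (4), the right-hand side has mean at most $2/N$ and second moment at most $4N^{2-p}\le4\Theta_N$. Consequently
$$
\|g_k(h)\|\le2N,\qquad\|g_k(h)\|_{L_p}\le2,\qquad\|\Delta_k\|_{L_p}\le2,\tag{12}
$$
$$
\mathbf E\,Y_k(h)\ge t\|h\|^2-\frac{4\|h\|}N,\qquad\Big\|\frac1J\sum_{k=1}^J\Delta_k\Big\|_{L_2}\le\frac{\sigma+4\sqrt{\Theta_N}}{\sqrt J}\quad(J\le N).\tag{13}
$$

**2°. A consequence of monotonicity.** For $h,h'\in\mathcal H$ we have
$$
h'-th=\epsilon h+(h'-h)=\epsilon h'+t(h'-h).
$$
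Substitute these two expressions into the left and right sides, respectively, of $g_k(th)^T(h'-th)\le g_k(h')^T(h'-th)$. This yields
$$
Y_k(h)\le\ell_k(h')+\epsilon^{-1}[t\,g_k(h')-g_k(th)]^T(h'-h).\tag{14}
$$

**3°. Loss on the sample.** We consider integers $J\in[N-1/\epsilon,N]$; all of them satisfy $J\ge tN$. Let $h_J$ solve $\mathrm{VI}(H_J,\mathcal H)$, where
$$
H_J(h)=\sum_{k\le J}[g_k(h)-\Delta_k]+\Lambda(h-v),
$$
and let $\rho_J=\|h_J\|_{L_2}$. Then $h_N=\widehat z-x$, and we must bound $\rho=\rho_N$. Since $0\in\mathcal H$, we have $H_J(h_J)^Th_J\le0$. By exchangeability and (13),
$$
\mathbf E\,\ell_1(h_J)\le\frac{\epsilon^3\|v\|^2}{4t}+\frac{\sigma/\sqrt N+4\omega}{\sqrt t}\,\rho_J.\tag{15}
$$
Set $\nu=n\ln(eN)/N$, $T=4\nu^{-1/p}$ and $\tau=T^2/(\epsilon^2\Lambda)$, so that $\tau\nu\le C\omega^2$. Define
$$
A_J=\mathbf E\min[\ell_1(h_J),\tau],\qquad D_J=\mathbf E[\ell_1(h_J)-t\tau]_+ .
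$$
Since $\min[\ell,\tau]+[\ell-t\tau]_+\le\ell/t$ for $\ell\ge0$,
$$
A_J+D_J\le t^{-1}\mathbf E\,\ell_1(h_J).\tag{16}
$$

**4°. Large values.** Let $J<N$, $k=J+1$ and $b=h_{J+1}-h_J$. We have $H_J(h_J)^Tb\ge0\ge H_{J+1}(h_{J+1})^Tb$, and $H_J$ has modulus $\Lambda$. Therefore
$$
[g_k(h_{J+1})-\Delta_k]^Tb\le-\Lambda\|b\|^2.\tag{17}
$$
By monotonicity of $g_k$, (17) also holds with $g_k(h_J)$ in place of $g_k(h_{J+1})$. As $h_J$ is independent of the $k$-th observation, (12) gives $\|b\|_{L_2}\le4/\Lambda$. So for all $J$ under consideration
$$
|\rho_J-\rho|\le4/(\epsilon\Lambda)\le C\omega.\tag{18}
$$
Next let $Z=\|\Delta_k\|+\|g_k(th_J)\|$, so that $\|Z\|_{L_p}\le4$. By (14) and (17),
$$
Y_k(h_J)\le\ell_k(h_{J+1})+\epsilon^{-1}\big(Z\|b\|-t\Lambda\|b\|^2\big)\le\ell_k(h_{J+1})+\frac{Z^2}{\epsilon\Lambda}.
$$
We have $\mathbf E[Z^2-T^2]_+\le4^pT^{2-p}=16\Theta_N$ for $p<\infty$, and $Z\le T$ almost surely for $p=\infty$. Since $\tau=t\tau+T^2/(\epsilon\Lambda)$, exchangeability gives
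$$
\mathbf E[Y_{J+1}(h_J)-\tau]_+\le D_{J+1}+C\omega^2.\tag{19}
$$

**5°. Small values.** Define
$$
\psi_k(h)=\min\Big[\tau,\ \min_{h'\in\mathcal H}\big(\ell_k(h')+4N\epsilon^{-1}\|h'-h\|\big)\Big],\qquad\bar\psi(h)=\mathbf E\,\psi_k(h).
$$
These functions take values in $[0,\tau]$ and are Lipschitz with constant $4N/\epsilon$. By (12) and (14),
$$
\min[Y_k(h),\tau]\le\psi_k(h)\le\min[\ell_k(h),\tau].
$$
Since $e^{-\epsilon s}\le1-t\epsilon s$ on $[0,1]$, for every fixed $h$
$$
\mathbf E\exp\Big\{\frac\epsilon\tau\Big[tJ\bar\psi(h)-\sum_{k\le J}\psi_k(h)\Big]\Big\}\le1.
$$
The set $\mathcal H$ has an $\epsilon/(4N^3)$-net of at most $(17N^3/\epsilon)^n$ points. The expected maximum of the bracket over this net is thus at most $\tau\epsilon^{-1}n\ln(17N^3/\epsilon)$. Passing from the nearest point of the net to $h_J$, we obtain
$$
t\,\mathbf E\min[Y_{J+1}(h_J),\tau]\le t\,\mathbf E\,\bar\psi(h_J)\le A_J+\frac2{N^2}+\frac{\tau n\ln(17N^3/\epsilon)}{\epsilon J}\le A_J+C\omega^2.\tag{20}
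$$

**6°. Conclusion.** By (13), (19) and (20),
$$
t^2\rho_J^2-4\rho_J/N\le A_J+D_{J+1}+C\omega^2.
$$
Average this over the $1/\epsilon$ values $J=N-1/\epsilon,\dots,N-1$. The average of $A_J+D_{J+1}$ is at most $(1+\epsilon)\max_J(A_J+D_J)$, where the maximum includes $J=N$. With $s=\sigma/\sqrt N$, relations (15), (16) and (18) now give
$$
\rho^2\le(1+O(\epsilon))s\rho+C\omega(\rho+s+\omega)+O(\epsilon^3)\|v\|^2 .
$$
The first term on the right is at most $\frac12\rho^2+\frac12(1+O(\epsilon))s^2$. The second is at most $\epsilon\rho^2+\epsilon s^2+C'\omega^2$. Hence
$$
\rho^2\le(1+O(\epsilon))s^2+C''\omega^2+O(\epsilon^3)\|v\|^2,
$$
which is (11). ∎
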